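# A sharp finite-size threshold for meta-stable states in the hierarchical Dyson model with 1/2 < σ < 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel processing in hierarchical networks rests on the mixture state of the Dyson model, in which the two halves of the system carry opposite magnetizations. We determine how close to the critical temperature this state remains long-lived. We treat $N$ Ising spins under Glauber dynamics, with decay exponent $1/2<\sigma<3/4$, and we define lifetimes as relaxation times in the appropriate symmetry sector.

Measure $T_c-T$ by a variable $t$, in units of a suitable multiple of $N^{1-2\sigma}$. The pure state becomes long-lived at $t=1$, but the mixture state only at
$$t_*=\frac{3\cdot 2^{2\sigma-1}-1}{2}.$$
Below $t_*$ its lifetime is $O(N^{2\sigma-1})$, and above $t_*$ it is at least $\exp(\kappa N^{3-4\sigma})$. For fixed $t$ the exact exponential rate is a barrier of a hierarchical Landau functional, equal to $(t-t_*)^2/8$ in natural units on an explicit interval above the threshold. For splittings into any fixed number of equal dyadic clusters, we locate the threshold within a factor $3/2$.

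## Introduction

A network can hold several memories at once only if its parts can resist each other's influence for a long time. Dyson's hierarchical ferromagnet [1] is a simple setting for this question, because the coupling between two clusters weakens as the clusters grow.

Building on the free-energy bounds of Castellana, Barra and Guerra [2], Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani [3] (see also [4]) proposed that the mixture states of this model are meta-stable and allow parallel retrieval. In their infinite-volume self-consistencies, the pure and mixture states become stable together. Their simulations at $\sigma=0.99$ show, however, that in finite volume the mixture state has its own size-dependent transition [3, Fig. 3]. A one-sided bound on the free energy cannot say where such a transition lies, or whether it is sharp. We answer both questions for $\sigma<3/4$. This gives an optimal lower bound on the distance from criticality that the mixture state requires.

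Earlier dynamical work concerns other regimes. Monthus and Garel [5] studied barriers by real-space renormalization, and den Hollander and Jovanovski [6] treated a fixed hierarchical lattice as the temperature tends to zero. Bauerschmidt and Bodineau [7] found the spectral gap of the weakly coupled hierarchical $|\varphi|^4$ model, up to logarithms, on the high-temperature side. Ding, Lubetzky and Peres [8] analyzed the critical window of the Curie–Weiss model, which has no mixture state.

At equilibrium, Bleher and Sinai [9] studied the Gaussian regime for suitable single-spin distributions. Hara, Hattori and Watanabe [10] reached Ising spins at $\sigma=3/4$ with computer assistance. Michta, Park and Slade [11] found, for weakly coupled $|\varphi|^4$, the finite-size shift that corresponds to our $t=1$. We claim no novelty for the Gaussian character of the critical flow, which we derive only because we need it in quantitative form. The new results are the threshold $t_*$ and the lifetimes on both sides of it.

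In Section One we restart the mean-field bound of [2, 3] from a high level of the hierarchy, and show that it then gives the exact free energy in the critical window. In Section Two we state and prove the results on lifetimes, and apply them to a two-pattern Hopfield network. Conclusions follow, and Appendix A contains one technical estimate.

## 1 Analysis of the Dyson hierarchical model near criticality

Throughout, $1/2<\sigma<3/4$ and
$$\rho=2^{2\sigma-1},\qquad \eta=\rho^2/2<1,\qquad \theta_l=\sum_{i>l}\rho^{-i}=\frac{\rho^{-l}}{\rho-1}.$$
The letters $C$ and $\kappa$ denote positive constants independent of the size of the system.

**Definition 1.** Take $N=2^n$ spins $S_i=\pm1$. A cluster of level $l$ is a dyadic interval $B$ of $2^l$ sites. Its total spin is $M_B$, and $M$ is the total spin of the system. The Gibbs weight is
$$\exp\Big(\frac12\sum_{l=1}^n c_l\sum_{|B|=2^l}\frac{M_B^2}{2^l}+hM\Big),\qquad c_l=\beta\rho^{-l}.$$

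This is the model of [3] with $J=1$ and $n=k+1$. Occasionally we allow arbitrary positive $c_l$. Unless stated otherwise, $h=0$.

For the system with $l$ levels, let $f_l(h)=2^{-l}\log Z_l(h)$ and
$$\chi_l=f_l''(0),\qquad r_l=1/\chi_l,\qquad q_l=2^{-l}\chi_l,\qquad x_l=c_{l+1}\chi_l .$$
Thus $q_l$ is the mean square magnetization. The critical point and the finite-size unit are
$$\beta_c=\inf\{\beta:\liminf_l q_l>0\},\qquad \varepsilon_l=\beta_c\theta_l .$$

Write $|\partial\psi|^2=\sum_i(\psi(S^i)-\psi(S))^2$, where $S^i$ is $S$ with spin $i$ reversed. Let $\tau_l$ be the best constant such that $\operatorname{Var}\psi\le\tau_l\langle|\partial\psi|^2\rangle$ for all $\psi$ and all $h$. This inequality passes to product measures with the same constant. For fixed $l$ and bounded couplings, $\tau_l$ is bounded, by comparison with independent spins.

We use the following published facts. The first four hold for every finite Ising model with ferromagnetic pair couplings.

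- **Griffiths [12].** $G_{ab}=\langle S_aS_b\rangle$ is nonnegative and nondecreasing in each coupling.
- **GHS [13].** $\langle M\rangle$ is concave in $h\ge0$.
- **Lebowitz [14], Aizenman [15].** The joint cumulant of $S_a,S_b,S_c,S_d$ lies between $-2\sum_yG_{ya}G_{yb}G_{yc}G_{yd}$ and $0$.
- **Lee–Yang, in the form of [16].** For $X=M/\langle M^2\rangle^{1/2}$, one has $\langle e^{yX}\rangle=\prod_i(1+y^2/z_i^2)$ with real $z_i$.
- **Brascamp–Lieb [17].** A density proportional to $e^{-V}$ on an interval, with $V''\ge a>0$, satisfies $\operatorname{Var}F\le a^{-1}\mathbb E F'^2$.

At level $l$, write the Lee–Yang product as $e^{y^2/2-w_l(y)}$ and put
$$\lambda_l=\sum_i z_i^{-4},\qquad \omega_l=\lambda_l^{-3/2}\sum_i z_i^{-6}\le1,\qquad g_l=2^{l+1}\lambda_l/\chi_l^2 .$$
The fourth cumulant of $X$ is $-12\lambda_l$, so Aizenman's bound gives $0<g_l\le1/3$. Expanding $\log(1+a)$ gives, for $y\ge0$,
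$$0\le w_l'(y)\le2\lambda_ly^3,\qquad 0\le w_l(y)-\tfrac12\lambda_ly^4+\tfrac13\omega_l\lambda_l^{3/2}y^6\le\tfrac14\lambda_l^2y^8. \tag{1}$$

### 1.1 The mean-field bound, restarted

**Definition 2.** The effective potential at level $l$ is
$$U_l(m)=\sup_h\,[hm-f_l(h)+f_l(0)]-\tfrac12\beta\theta_lm^2 .$$

It is even, $U_l(0)=0$, and $U_l''(0)=r_l-\beta\theta_l$. By GHS, $U_l'$ is convex on $[0,1)$. Its chord slopes are therefore monotone. Integrating them shows that, if $m_0\in[0,1)$ and $U_l'(m_0)=0$, then
$$\frac{U_l(m)-U_l(m_0)}{(m-m_0)^2}\quad\text{is nondecreasing in } m\ge0. \tag{2}$$

**Lemma 1.** For all $\beta$, $h$ and $k\ge l$,
$$0\le f_k(h)-f_l(0)-\sup_m\big[hm-\tfrac12\beta\theta_km^2-U_l(m)\big]\le(l+3)2^{-l}.$$

For $l=0$, the left inequality is the mean-field bound of [2, 3].

*Proof.* We have $M^2/2^{i+1}\ge mM-2^{i-1}m^2$, with equality at $m=2^{-i}M$. At level $i$ the total spin takes $2^i+1$ values, so
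$$0\le f_i(h)-\sup_m\big[f_{i-1}(h+c_im)-\tfrac12c_im^2\big]\le2^{-i}\log(2^i+1).$$
The operation applied here to $f_{i-1}$ is monotone and commutes with adding constants. It sends $\sup_m[hm-V(m)]$ to $\sup_m[hm-V(m)+c_im^2/2]$. Iterate over $l<i\le k$ and use $\sum_{i>l}(i+1)2^{-i}=(l+3)2^{-l}$. ∎

### 1.2 The critical point

In the next lemma, the recursion for $\tau_l$ follows the method of [7], and part (c) goes back to Dyson [1].

**Lemma 2.** For arbitrary positive couplings:

(a) $r_{l+1}\ge r_l-c_{l+1}$. If $x_l<1$, then $\tau_{l+1}\le\tau_l/(1-x_l)$.

(b) $0\le-\partial r_l/\partial c_i\le1$.

(c) The total spins $M',M''$ of the two halves of a level-$i$ cluster satisfy $\langle(M'-M'')^2\rangle\le2^i/c_i$. Moreover, $q_l\ge q_{l-1}-2^{-l}/c_l$.

*Proof.* (a) We may assume $x_l<1$. Put $c=c_{l+1}$. Given the spins, draw $z$ from the Gaussian law with mean $c2^{-l-1}M$ and variance $c2^{-l-1}$. Given $z$, the two halves are independent level-$l$ systems in the field $h+z$. The density of $z$ is proportional to
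$$\exp\big(2^{l+1}[f_l(h+z)-z^2/(2c)]\big). \tag{3}$$
GHS gives $f_l''\le\chi_l$, so Brascamp–Lieb applies with constant $2^{-l-1}c/(1-x_l)$.

At $h=0$ we have $\operatorname{Var}z=2^{-l-1}(c+c^2\chi_{l+1})$, and the first claim follows. For the second, Cauchy–Schwarz gives $(\partial_z\langle\psi\rangle_z)^2\le2^{l+1}\chi_l\operatorname{Var}_z\psi$. Hence
$$\operatorname{Var}\psi\le\Big(1+\frac{x_l}{1-x_l}\Big)\mathbb E\operatorname{Var}_z\psi\le\frac{\tau_l}{1-x_l}\langle|\partial\psi|^2\rangle .$$

(b) Griffiths and Lebowitz give $0\le\operatorname{Cov}(M^2,M_B^2)\le2(|B|\chi_l)^2$. Summing over the clusters of level $i$ gives $0\le\partial\chi_l/\partial c_i\le\chi_l^2$.

(c) Given the spins outside the cluster, the weight of $(M',M'')$ has the form
$$v(M')\,v(M'')\,e^{-b(M'-M'')^2/2},\qquad b\ge c_i2^{-i}.$$
The Gaussian kernel has a positive Fourier transform, so replacing $M'-M''$ by $M'-M''-y$ cannot increase the total weight. The second derivative at $y=0$ then gives $\langle(M'-M'')^2\rangle\le1/b$. For the last claim, use $M^2=2M'^2+2M''^2-(M'-M'')^2$ and Griffiths. ∎

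**Lemma 3.** We have $0<\beta_c<\infty$, and $r_l/\varepsilon_l\to1$ at $\beta=\beta_c$.

*Proof.* By Lemma 2(c), $\liminf q_k>0$ as soon as one level satisfies
$$q_l>\beta^{-1}\sum_{i>l}(\rho/2)^i.$$
By Lemma 2(a), $\chi_k$ stays bounded as soon as one level satisfies $r_l>\beta\theta_l$. Taking $l=0$ shows $0<\beta_c<\infty$.

Both conditions are open in $\beta$, so both fail at $\beta_c$. There, consequently, $1-1/\rho\le x_l\le C$ and $\lambda_l\le C\eta^l$.

Let $X_l$ be the normalized total spin of two independent level-$l$ systems. By Lee–Yang, $\mathbb Ee^{yX_l}\le e^{y^2/2}$, and $X_l$ tends in law to a standard Gaussian. Also,
$$x_{l+1}=\frac{x_l}{\rho}\,\frac{\mathbb E[X_l^2e^{x_lX_l^2/2}]}{\mathbb E[e^{x_lX_l^2/2}]}.$$
The last ratio increases with the parameter in the exponent. If that parameter is fixed at $x<1$, the ratio tends to $1/(1-x)$ by uniform integrability.

Put $\bar x=\limsup x_l$. We obtain $\bar x\ge\bar x/[\rho(1-x)]$ for every $0<x<\min(\bar x,1)$. Hence $\bar x\le1-1/\rho$. So $x_l\to1-1/\rho$, which is the claim. ∎

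### 1.3 The Landau scenario

Call the couplings *admissible at level $l$* if
$$\sum_{i\le l}|c_i-\beta_c\rho^{-i}|\le\delta_0\rho^{-l}.$$
They are then admissible at all lower levels. By Lemmas 2(b) and 3, we can fix $\delta_0$ small and $l_0$ large so that admissibility has two consequences:

- $c_i\asymp r_i\asymp\rho^{-i}$ and $\lambda_i\le C\eta^i$ for $i\le l$.
- $x_i$ lies in a fixed compact subset of $(0,1)$ for $l_0\le i<l$.

As in [10], we follow the flow through the Lee–Yang product.

**Lemma 4.** Uniformly for $l\ge l_0$ and for couplings admissible at level $l+1$,
$$r_{l+1}=(r_l-c_{l+1})(1+O(\eta^l)),\qquad g_{l+1}=g_l(1+O(\eta^{l/2})),\qquad \omega_{l+1}=2^{-1/2}\omega_l+O(\eta^{l/2}).$$

*Proof.* Drop the index $l$, and integrate (3) by completing the square. In the normalization of level $l$, the log-Laplace transform of the total spin at level $l+1$ is, up to a constant,
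$$\frac{y^2}{1-x}+\log Y\Big(\frac y{1-x}\Big),\qquad Y(y)=\mathbb E\,e^{-2w(y+\zeta)}.$$
Here $\zeta$ is a centered Gaussian of variance $x/(2-2x)$.

By (1), on the whole real line
$$e^{-2w(y)}=1-\lambda y^4+\tfrac23\omega\lambda^{3/2}y^6+O(\lambda^2y^8).$$
The remainder contributes $O(\lambda^2)$ to $Y(0)$ and to the first six derivatives of $Y$ at $0$, as one sees by differentiating the Gaussian density.

Put $v=2\chi_{l+1}/\chi_l$. Comparing the coefficients of $y^2$, $y^4$ and $y^6$ gives
$$v=\frac{2+O(\lambda)}{1-x},\qquad \lambda_{l+1}v^2=\frac{2\lambda+O(\lambda^{3/2})}{(1-x)^4},\qquad \omega_{l+1}\lambda_{l+1}^{3/2}v^3=\frac{2\omega\lambda^{3/2}+O(\lambda^2)}{(1-x)^6}.$$
Since $\lambda\le C\eta^l$, the three claims follow. ∎

The errors are summable, so $g:=\lim g_l(\beta_c)$ exists and is positive. Each $g_l$ is continuous in $\beta$. Therefore, for some $\gamma>0$, whenever $l\to\infty$ and $\beta-\beta_c=o(\rho^{-l})$,
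$$g_l\to g,\qquad \omega_l\le C2^{-\gamma l},\qquad \prod_{i=l_0}^{l-1}(1-x_i)^{-1}\le C/r_l. \tag{4}$$

The next lemma is proved in Appendix A.

**Lemma 5.** There is $A>0$ such that, whenever $l\to\infty$ and $\beta-\beta_c=o(\rho^{-l})$,
$$U_l''(0)=-(A+o(1))(\beta-\beta_c)+O((\rho/2)^l).$$

We can now identify the free energy in the critical window.

**Proposition 1.** Let $\varepsilon\to0$, with $A(\beta-\beta_c)/\varepsilon\to t\in\mathbb R$. There are constants $f^\circ=f^\circ(\beta,\varepsilon)$ such that, for any levels $k$ with $\varepsilon_k/\varepsilon\to p\in[0,\infty)$,
$$\frac g{\varepsilon^2}\Big[f_k\big(\varepsilon^{3/2}g^{-1/2}\phi\big)-f^\circ\Big]\longrightarrow\sup_u\Big[\phi u-\frac{p-t}2u^2-\frac14u^4\Big] \tag{5}$$
locally uniformly in $\phi$. If $p>t$, the first two derivatives also converge locally uniformly, and $\tau_k\le C/\varepsilon$ at this and at every smaller $\beta$.

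*Proof.* Take $l=\lceil(2+\delta)\log_2(1/\varepsilon)\rceil$, where $0<\delta<4\gamma$ and $(2+\delta)(2\sigma-1)<1$. Then
$$\varepsilon\rho^l\to0,\qquad l2^{-l}=o(\varepsilon^2),\qquad(\rho/2)^l=o(\varepsilon),\qquad\omega_l2^{l/2}\varepsilon\to0.$$
In particular $k>l$ eventually. Set $f^\circ=f_l(0)$.

For $0\le m=O(\sqrt\varepsilon)$, put $z=m(2^lr_l)^{1/2}$. By definition,
$$2^l\big[U_l(m)-\tfrac12U_l''(0)m^2\big]=\sup_y\big[w_l(y)-\tfrac12(y-z)^2\big].$$
Our choice of $l$ gives $\lambda_lz^2\to0$ and $\omega_l\lambda_l^{1/2}z^2\to0$. The function being maximized is concave, and by (1) its maximizer lies in $[z,z(1+16\lambda_lz^2)]$. The supremum is at least $w_l(z)$ and at most the value of $w_l$ at the maximizer. By (1), it therefore equals
$$\tfrac12\lambda_lz^4(1+o(1))=\tfrac14\,2^lg_lm^4(1+o(1)).$$

Together with (4) and Lemma 5, this gives
$$g\varepsilon^{-2}\,U_l\big(u\sqrt{\varepsilon/g}\big)\to-\tfrac12tu^2+\tfrac14u^4$$
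locally uniformly. For any fixed $L$, (2) with $m_0=0$ bounds the left side below by $u^2(L^2/4-t/2-o(1))$ on $|u|\ge L$. The supremum in Lemma 1 can thus be restricted to bounded $u$, and (5) follows.

Suppose now that $p>t$. By Lemma 2(a), for $l\le i\le k$,
$$r_i\ge\tilde r_i:=U_l''(0)+\beta\theta_i,\qquad \tilde r_k=(p-t+o(1))\varepsilon>0. \tag{6}$$
Hence $1-x_i\ge\tilde r_{i+1}/\tilde r_i$ for $l\le i<k$. With (4) and Lemma 2(a), this yields
$$\tau_k\le\tau_{l_0}\prod_{i=l_0}^{k-1}(1-x_i)^{-1}\le C/\varepsilon .$$
By Griffiths, the product decreases when $\beta$ decreases.

The limit in (5) is now smooth. First derivatives converge by convexity. Second derivatives converge at each $\phi\ne0$, because the first derivatives are concave on $[0,\infty)$. At $\phi=0$, (6) bounds the second derivative by $1/(p-t)+o(1)$, and $1/(p-t)$ is the value for the limit. The second derivatives are monotone in $|\phi|$, so their convergence is locally uniform. ∎

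## 2 Analysis of the meta-stable states

We run heat-bath Glauber dynamics at $h=0$, resampling each spin at rate one. The inverse temperatures $\beta=\beta_n$ form a bounded sequence.

**Definition 3.** Let $R_0$ reverse all spins. For $j\ge1$, let $R_j$ exchange the first two clusters of size $N/2^j$. The *lifetime* $\mathcal T_j$ is the inverse of the smallest eigenvalue of minus the generator on the *odd* observables, those with $\psi\circ R_j=-\psi$.

Thus $\mathcal T_0$ is the lifetime of the pure state. The time $\mathcal T_1$ measures how long the system remembers which half carries which sign, so it is the lifetime of the mixture state.

This has a direct meaning in terms of initial conditions. Consider the largest total-variation distance, at time $\tau$, between chains started from $S$ and from $R_jS$. It equals the $L^\infty$ norm of the semigroup on odd functions, so it lies between $e^{-\tau/\mathcal T_j}$ and $e^{CN-\tau/\mathcal T_j}$.

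Local fields are bounded, so flip rates are bounded below, and
$$\mathcal T_j\asymp\sup_{\psi\text{ odd}}\frac{\langle\psi^2\rangle}{\langle|\partial\psi|^2\rangle}. \tag{7}$$

With the constants $A$ and $g$ of Section One, put
$$t_n=\frac{A(\beta_n-\beta_c)}{\varepsilon_n},\qquad s_n=\frac{N\varepsilon_n^2}{g}=\frac{\beta_c^2\,N^{3-4\sigma}}{g(\rho-1)^2},\qquad t_*=\frac{3\rho-1}2 .$$

**Theorem 1 (Threshold).** Let $1/2<\sigma<3/4$, let $\beta_n$ be bounded, and fix $j\ge0$. The following hold for large $n$.

(a) Suppose that $\limsup t_n<\rho^j$, or that $j=1$ and $\limsup t_n<t_*$. Then $\mathcal T_j\le CN^{2\sigma-1}$. If $t_n$ is also bounded below, then $\mathcal T_j\asymp N^{2\sigma-1}$.

(b) Suppose that $\liminf t_n>(3\rho^j-1)/2$. Then
$$\log\mathcal T_j\ge\kappa\,(\beta_n-\beta_c)\,N^{2-2\sigma}\ge\kappa'N^{3-4\sigma}.$$

In particular, the threshold is exactly $1$ for the pure state and exactly $t_*$ for the mixture state.

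To state the exponential rate, fix $K>j$ and divide the system into $d=2^{K-1}$ equal clusters, called cells. On $\mathbb R^d$, a bar denotes the average over cells, and the scalar product is $(u,v)=\overline{uv}$. Let $\Pi_i$ average over the clusters of size $N/2^i$, and put
$$Q=\sum_{i=0}^{K-1}(\rho-1)\rho^i\,\Pi_i,\qquad\Lambda=\rho^K-Q.$$
Then $Q$ is positive definite, and $\Lambda=\rho^i$ on the range of $\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$. The map $R=R_j$ acts on $\mathbb R^d$ as a linear isometry.

**Definition 4.** The hierarchical Landau functional is
$$\mathcal L_t(u)=\tfrac12(u,\Lambda u)-\tfrac t2(u,u)+\tfrac14\overline{u^4}.$$
The barrier of an $R$-invariant function $V$ is
$$\Delta_j(V)=\sup_u\ \inf_{\pi}\ \big[\max_\pi V-V(u)\big],$$
where $\pi$ ranges over continuous paths from $u$ to $Ru$.

**Theorem 2 (Exponential rate).** Let $1/2<\sigma<3/4$, fix $j$, and suppose $t_n\to t\in\mathbb R$. For any $K>j$ with $\rho^K>t$,
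$$\frac{\log\mathcal T_j}{s_n}\longrightarrow\Delta_j(\mathcal L_t).$$
For the mixture state, $\Delta_1(\mathcal L_t)=(t-t_*)^2/8$ whenever $t_*\le t<\rho^2$.

This interval is nonempty, since $2(\rho^2-t_*)=(2\rho-1)(\rho-1)$. In the proofs we pass freely to subsequences along which $\beta_n$ and $t_n$ converge, the latter possibly to $\pm\infty$.

### 2.1 The effective landscape

Choose a unit of magnetization $\bar m=\bar m_n$ with $\bar m^2\ge\kappa\varepsilon_n$. Let $u(S)$ be the vector of cell magnetizations divided by $\bar m$, and put
$$s=N\varepsilon_n\bar m^2,\qquad Q_n=\frac{\beta_n}{\beta_c}Q,\qquad P_n(y)=\frac{f_{n-K}(\varepsilon_n\bar my)-f_{n-K}(0)}{\varepsilon_n\bar m^2}.$$
The top $K$ levels contribute $e^{s(u,Q_nu)/2}$ to the Gibbs weight.

Given $S$, draw a Gaussian vector $\phi$ with mean $Q_nu$ and covariance $Q_n/s$. Given $\phi$, the clusters of level $n-K$ are independent, and those in cell $x$ feel the field $\varepsilon_n\bar m\phi_x$. The law of $\phi$ is
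$$\nu(d\phi)=\mathcal Z^{-1}e^{-sW_n(\phi)}d\phi,\qquad W_n(\phi)=\tfrac12(\phi,Q_n^{-1}\phi)-\overline{P_n(\phi)}.$$

Each application below will satisfy
$$Q_n\to Q_\infty>0,\qquad P_n\to P\text{ locally uniformly},\qquad P(y)=o(y^2)\text{ at infinity}. \tag{H}$$
Then $W_n$ converges locally uniformly to a coercive function $W$. By GHS, $P_n'(y)/y$ is nonincreasing in $y>0$. By (H) and convexity, it is as small as we wish at a large fixed $y$, for all large $n$. Hence
$$(\phi,\nabla W_n)\ge\kappa|\phi|^2-C,\qquad\operatorname{Hess}W_n\le C. \tag{8}$$
In particular, $\nu$ concentrates on a fixed ball.

**The window.** When $t_n\to t<\rho^K$ with $t$ finite, take $\bar m^2=\varepsilon_n/g$, so that $s=s_n$. Proposition 1 gives (H), with $Q_\infty=Q$ and with convergence in $C^2_{\rm loc}$. The limit $P$ is the Legendre transform of
$$I(u)=\tfrac12(\rho^K-t)u^2+\tfrac14u^4.$$

Consider
$$\mathcal J(u,\phi)=\overline{I(u)}-(\phi,u)+\tfrac12(\phi,Q^{-1}\phi),$$
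which is convex in each variable. Its minimum over $u$ is $W(\phi)$, attained at $u=P'(\phi)$. Its minimum over $\phi$ is $\mathcal L_t(u)$, attained at $\phi=Qu$. It follows that
$$\Delta_j(W)=\Delta_j(\mathcal L_t). \tag{9}$$

Indeed, given $\phi$, put $u=P'(\phi)$, so that $\mathcal L_t(u)\le W(\phi)$. Along the segment from $\phi$ to $Qu$ we have $W\le\mathcal J(u,\cdot)\le W(\phi)$. Next follow the image under $Q$ of a path from $u$ to $Ru$, using $W(Qv)\le\mathcal L_t(v)$. Finish with the reflected segment. This proves one inequality in (9), and exchanging the roles of $u$ and $\phi$ proves the other.

The next two lemmas transfer estimates from this landscape to the spins. Barrier formulas for finite-dimensional diffusions are classical [18].

**Lemma 6.** Under (H), $\liminf s^{-1}\log\mathcal T_j\ge\Delta_j(W)$.

*Proof.* Since $\mathcal T_j\ge1/N$ and $s\ge\kappa N^{3-4\sigma}$, we may assume $\Delta_j(W)>0$. Fix $0<D<\Delta_j(W)$. There are a level $v$ and a component $V$ of $\{W<v\}$ such that $V\cap RV=\emptyset$ and $\min_VW\le v-D$. Let $\phi^*$ attain this minimum, and take the odd observable
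$$\psi(S)=\mathbb P(\phi\in V\mid S)-\mathbb P(\phi\in RV\mid S).$$

A spin flip shifts the conditional mean of $\phi$ by $O(1/(N\bar m))=o(1)$. Such a shift changes $1_V-1_{RV}$ only near the compact set $\partial V\cup\partial(RV)$, on which $W=v$. By Jensen's inequality, for each $\delta>0$ and large $n$,
$$\langle|\partial\psi|^2\rangle\le CN\mathcal Z^{-1}e^{-s(v-\delta)}.$$

A concave kink cannot be a local minimum. So $P$ is differentiable at the coordinates of $\phi^*$, and $Q_\infty P'(\phi^*)=\phi^*$. Moreover,
$$\log\langle e^{s(y,u)}\rangle_\phi=s\,\overline{P_n(\phi+y)-P_n(\phi)}.$$
By Chernoff's bound, $u$ lies in any prescribed neighborhood of $P'(\phi^*)$ with conditional probability tending to one, uniformly for $\phi$ in a small enough ball about $\phi^*$. For such $u$, the point $Q_nu$ is close to $\phi^*\in V$, so $\psi\ge1/2$. Thus
$$\langle\psi^2\rangle\ge\kappa\mathcal Z^{-1}e^{-s(v-D+\delta)}.$$
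Apply (7), then let $\delta\to0$ and $D\to\Delta_j(W)$. ∎

**Lemma 7.** In the window, suppose that $\nu(\Psi^2)\le\Theta\,\nu(|\nabla\Psi|^2)$ for all odd, smooth, bounded $\Psi$ with bounded gradient. Then $\mathcal T_j\le C(1+s\Theta)N^{2\sigma-1}$.

*Proof.* For odd $\psi$, the function $\Psi(\phi)=\langle\psi\rangle_\phi$ is odd, and $\nabla\Psi=s\operatorname{Cov}_\phi(\psi,u)$. Since $P_n''\le P_n''(0)\le C$, Cauchy–Schwarz gives $|\nabla\Psi|^2\le Cs\operatorname{Var}_\phi\psi$. Therefore
$$\langle\psi^2\rangle=\nu(\operatorname{Var}_\phi\psi)+\nu(\Psi^2)\le(1+Cs\Theta)\,\tau_{n-K}\,\langle|\partial\psi|^2\rangle .$$
Proposition 1 gives $\tau_{n-K}\le C/\varepsilon_n$. ∎

We shall also use a weighted Hardy inequality. For a smooth vector field $X$, expand $\nu(|\nabla\Psi-\Psi X|^2)\ge0$ and integrate by parts:
$$\nu(|\nabla\Psi|^2)\ge\nu\Big(\Psi^2\big[s(\nabla W_n,X)-\operatorname{div}X-|X|^2\big]\Big). \tag{10}$$
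With $X=\frac s2\nabla W_n$, (8) gives
$$\nu(|\nabla\Psi|^2)\ge\nu\Big(\Psi^2\big[\tfrac14s^2|\nabla W_n|^2-Cs\big]\Big). \tag{11}$$

### 2.2 The exponential rate

*Proof of Theorem 2.* The lower bound is Lemma 6 together with (9).

For the upper bound, write $\Delta=\Delta_j(W)$. By (8), $|\nabla W_n|\ge1$ outside a fixed closed ball $B$. So (11) gives
$$\nu(\Psi^2)\le C\nu(|\nabla\Psi|^2)+C\nu(\Psi^21_B).$$

Fix $\delta>0$ and $\phi\in B$. Cover a nearly optimal path from $\phi$ to $R\phi$, and its reflection, by small balls. This gives a connected, $R$-invariant, finite union $O$ of open balls on which $W\le W(\phi)+\Delta+\delta$. Choose a ball $O'\subset O$ about $\phi$ on which $W\ge W(\phi)-\delta$.

An odd $\Psi$ has Lebesgue mean zero on $O$. The ordinary Poincaré inequality on $O$ therefore yields, for large $n$,
$$\nu(\Psi^21_{O'})\le Ce^{s(\Delta+4\delta)}\nu(|\nabla\Psi|^2).$$
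Finitely many such balls $O'$ cover $B$. Lemma 7 now gives the upper bound.

For the explicit value, take $K=2$ and $u=(a+b,a-b)$, so that $R_1$ reverses $b$. Then
$$\mathcal L_t=\frac{1-t}2a^2+\frac{\rho-t}2b^2+\frac14\big(a^4+6a^2b^2+b^4\big). \tag{12}$$
Let $t_*\le t<\rho^2$, and put $\xi=a^2/(a^2+b^2)$. Along each ray from the origin, $\mathcal L_t$ decreases to a single minimum and then increases. The minimum value is
$$v(\xi)=-\frac{(t-\rho+(\rho-1)\xi)^2}{4\,(1+4\xi(1-\xi))}.$$
The derivative $v'(\xi)$ has the sign of $\xi_*-\xi$, where $\xi_*=(t-t_*)/(2t-\rho-1)$. Substitution gives
$$v(\xi_*)-v(0)=(t-t_*)^2/8.$$

A path from the mixture $(a,b)=(0,\sqrt{t-\rho})$ to its reflection meets the origin or a ray with $\xi=\xi_*$. It therefore climbs at least this much. Conversely, from any point we can descend to the minimum on its ray, follow these minima until $b=0$, and continue by reflection. This path climbs at most that much. ∎

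### 2.3 The fast scenario

*Proof of Theorem 1(a).* First suppose $\limsup t_n<\rho^j$. Introduce the Gaussian field of (3) at every level above $n-j$. Given these fields, the clusters of level $n-j$ are independent, and the first two feel the same field. Odd observables thus have conditional mean zero. For $j=0$ the same holds by spin-flip symmetry. Hence
$$\mathcal T_j\le C\tau_{n-j}. \tag{13}$$
Apply Proposition 1 with $\varepsilon=\varepsilon_n$, $p=\rho^j$ and a value of $t$ between $\limsup t_n$ and $\rho^j$. It gives $\mathcal T_j\le CN^{2\sigma-1}$.

It remains to treat $j=1$ with $t_n\to t\in[\rho,t_*)$. Take $K=2$. A critical point of (12) with $ab\ne0$ would satisfy $4a^2=t-t_*<0$. The only critical points are therefore the following.

| Point | $(a,b)$ | Relevant second derivative |
|---|---|---|
| Paramagnet | $(0,0)$ | $\partial_a^2\mathcal L_t=1-t<0$ |
| Mixture | $(0,\pm\sqrt{t-\rho})$ | $\partial_a^2\mathcal L_t=2(t-t_*)<0$ |
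| Pure | $(\pm\sqrt{t-1},0)$ | $\partial_b^2\mathcal L_t=2t+\rho-3>0$ |

The critical points of $W$ are their images under $Q$. At each of them $P''$ has the same value in both cells. The Hessians $Q^{-1}-P''$ of $W$ and $1/P''-Q$ of $\mathcal L_t$ thus have matching signs in the directions $e_\pm=(1,\pm1)$.

We now localize, as in semiclassical analysis [19]. Choose smooth functions with $\sum_i\zeta_i^2=1$ such that $\zeta_0$ vanishes near the critical points, and every other $\zeta_i$ is radial and supported in a small disc about one of them. Let $\Psi$ be odd. We claim that, for each $i$ and large $n$,
$$\nu(|\nabla(\zeta_i\Psi)|^2)\ge\kappa s\,\nu(\zeta_i^2\Psi^2).$$
Recall that $W_n\to W$ in $C^2_{\rm loc}$. There are three cases.

- On the support of $\zeta_0$ we have $|\nabla W_n|\ge\kappa$, using (8) at infinity. Apply (11).
- Near the paramagnet or a mixture we have $\partial_{e_+}^2W_n\le-\kappa$. Apply (10) with $X=s(\partial_{e_+}W_n)e_+$. The bracket equals $-s\,\partial_{e_+}^2W_n$.
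- Near a pure state we have $\partial_{e_-}^2W_n\ge\kappa$. On each chord of the disc parallel to $e_-$, the weight is even and $\zeta_i\Psi$ is odd. Apply Brascamp–Lieb on each chord.

Since $\sum_i|\nabla(\zeta_i\Psi)|^2\le|\nabla\Psi|^2+C\Psi^2$ and $s\to\infty$, we obtain $\nu(\Psi^2)\le(C/s)\,\nu(|\nabla\Psi|^2)$. Lemma 7 gives $\mathcal T_1\le CN^{2\sigma-1}$.

For the matching lower bound, let $t_n$ be bounded. Test (7) with the difference of the total spins of the exchanged clusters, or with $M$ if $j=0$. Then $|\partial\psi|^2\le4N$. Keeping the conditional variance of a single cluster of level $n-K$,
$$\langle\psi^2\rangle\ge2^{n-K}\varepsilon_n^{-1}\,\nu(P_n''(\phi_1))\ge\kappa N/\varepsilon_n,$$
because $\nu$ concentrates on a fixed ball and $P''>0$. ∎

### 2.4 The slow scenario

*Proof of Theorem 1(b).* Let $e\in\{\pm1\}^d$ take opposite constant values on the two members of each sibling pair of clusters of size $N/2^j$. For $j=0$, take $e=1$. Then $\Lambda e=\rho^je$ and $Re\ne e$.

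**Finite $t$.** Suppose $t_n\to t>(3\rho^j-1)/2$, and take $K>j$ with $\rho^K>t$. The point $\sqrt{t-\rho^j}\,e$ is critical for $\mathcal L_t$, with Hessian
$$\Lambda+2t-3\rho^j\ge1+2t-3\rho^j>0.$$
It is a strict local minimum not fixed by $R$, so $\Delta_j(\mathcal L_t)>0$. Theorem 2 gives the claim.

**Infinite $t$.** Suppose $t_n\to\infty$, and put $\alpha=\beta_n-\beta_c$. Choose $l$ with $n-l\to\infty$ so slowly that $\varepsilon_l=o(\alpha)$ and $l2^{-l}=o(\varepsilon_n^2)$. Let $\bar m\ge0$ minimize $U_l$. We first show
$$q_l\ge\kappa\alpha,\qquad\bar m^2\le C\alpha. \tag{14}$$
If $\alpha$ stays away from zero, this follows from the definition of $\beta_c$, Griffiths, and $\bar m\le1$. So let $\alpha\to0$.

Choose $k$ with $A\alpha/\varepsilon_k\in[2\rho,2\rho^2)$. Convexity in $c_k$, and (5) at levels $k$ and $k-1$, give
$$\tfrac12c_kq_k\ge f_k(0)-f_{k-1}(0)\ge\kappa\alpha^2.$$
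By Lemma 2(c), $q_l\ge q_k-C(\rho/2)^k\ge\kappa\alpha$.

Next, (5) with $\varepsilon=\alpha$ and $p=0$ gives $f_l'(\alpha^{3/2})\le C\sqrt\alpha$. By GHS, $f_l'(h)\le C(\sqrt\alpha+h/\alpha)$ for all $h\ge0$. Since $\bar m=f_l'(\beta\theta_l\bar m)$ and $\theta_l=o(\alpha)$, this completes the proof of (14).

Jensen's inequality gives $f_{l+1}(0)-f_l(0)\ge c_{l+1}q_l/4$. Lemma 1 and (14) then imply $-U_l(\bar m)\ge\kappa\varepsilon_l\alpha$. Since also $-U_l(\bar m)\le\beta\theta_l\bar m^2/2$, we have $\bar m^2\asymp\alpha$. Now (2) with $m_0=\bar m$ gives
$$U_l(m)-U_l(\bar m)\ge\kappa\,\varepsilon_l\,(|m|-\bar m)^2 .$$

Use this $\bar m$ as the unit in Section 2.1, with $K=j+1$. Since $\varepsilon_l/\varepsilon_n\to\infty$, the supremum in Lemma 1 that approximates $f_{n-K}(\varepsilon_n\bar my)$ is attained at $|m|=\bar m(1+o(1))$, locally uniformly in $y$. Hence (H) holds with $P(y)=|y|$.

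In the orthant containing $e$, the limit $W$ is a strictly convex quadratic. Its minimizer $Q_\infty e$ is a positive multiple of $e$, so it lies in that orthant and is not fixed by $R$. Thus $\Delta_j(W)>0$. Lemma 6 concludes the proof, because $s\asymp\alpha N^{2-2\sigma}$. ∎

### 2.5 A two-pattern Hopfield network

In the hierarchical Hopfield model of [3], $M_B^2$ is replaced by $\sum_\mu(\sum_{i\in B}\xi_i^\mu S_i)^2$. Take two patterns that are orthogonal on every dimer, and pass to the spins $\xi_i^1S_i$.

Let $M_B^+$ and $M_B^-$ be the total spins over the sites of $B$ where the patterns agree and disagree. The sum over $\mu$ equals $2(M_B^+)^2+2(M_B^-)^2$. The measure and the dynamics therefore factor into two independent Dyson models, each with $n-1$ levels and inverse temperature $\beta/\rho$.

When the left half retrieves $\xi^1$ and the right half retrieves $\xi^2$, the first factor is pure and the second is in the mixture state. Applying $R_1$ to the second factor exchanges the two assignments. We have obtained the following

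**Corollary 1.** For two patterns orthogonal on every dimer, the relaxation time of the observables that are odd under this exchange equals $\mathcal T_1$ for $N/2$ spins at inverse temperature $\beta/\rho$. For $1/2<\sigma<3/4$, parallel retrieval in this network thus has the threshold of Theorem 1 and the rate of Theorem 2.

## 3 Outlooks and conclusions

Expanded to third order, the finite-volume mean-field self-consistencies of [3] become the critical-point equations of (12), with mean-field values of $\beta_c$, $A$ and $g$. For $\sigma<3/4$ and $t<\rho^2$, this two-cluster picture gives the exact threshold and exponential rate once those three constants are replaced by their true values.

The simultaneous stabilization of the pure and mixture states cannot be carried over to the finite-size window. The mixture solution exists for $t>\rho$, but it is a saddle until $t_*$. For $1<t<t_*$ the network holds one global sign for a stretched-exponential time, while it forgets any left–right asymmetry in polynomial time.

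The iterated splitting proposed in [3] meets a similar limit, because (13) does not depend on the size of the surrounding network. Suppose $L\to\infty$ and
$$\limsup\ \frac{A(\rho-1)}{\beta_c}(\beta-\beta_c)L^{2\sigma-1}<1.$$
Then, by Proposition 1, two sibling clusters of $L$ spins have lifetime $O(L^{2\sigma-1})$, however large the network is.

Several questions remain open. For $j\ge2$ we locate the threshold only between $\rho^j$ and $(3\rho^j-1)/2$. We do not treat independent random patterns. Nor do we treat $\sigma\ge3/4$, which includes the value simulated in [3]; there the scale $N^{3-4\sigma}$ no longer diverges.

## Appendix A: Dependence on the temperature

We prove Lemma 5. Put $a_l=r_{l+1}-r_l+c_{l+1}$, so that
$$r_l=1-\sum_{i\le l}c_i+\sum_{i<l}a_i. \tag{15}$$
Consider the couplings $c_i=\beta_c\rho^{-i}+yv_i$, where $v_i\ge0$ and $\sum_iv_i\le1$. They are admissible at level $l+1$ for $|y|\le\delta_0\rho^{-l-1}$, and Lemma 4 then gives $|a_l|\le C\eta^l\rho^{-l}$. We claim that, for large $l$ and uniformly in $v$,
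$$|\partial_ya_l|\le C\eta^{l/6}\qquad\text{for }|y|\le\tfrac12\delta_0\rho^{-l-1}. \tag{16}$$

**Energy fluctuations.** The observable conjugate to $y$ is $E=\frac12S^{\mathsf T}DS$, where $D=\sum_iv_iD_i$ and $D_i$ averages over level-$i$ clusters. The matrix $D$ has nonnegative entries and norm at most one. Both $D$ and $G$ are diagonal in the Haar basis.

On constants, $G$ has eigenvalue $\chi_l$. On the Haar vector of a level-$i$ cluster, its eigenvalue is at most $1/c_i$ by Lemma 2(c). Lebowitz's inequality therefore gives
$$\operatorname{Var}E\le\tfrac12\operatorname{tr}\big[(DG)^2\big]\le\tfrac12\Big(\chi_l^2+\sum_{i\le l}2^{l-i}c_i^{-2}\Big)\le C2^l .$$

This bounds $\partial_y^2\log Z_l$ on an interval much longer than $2^{-l/2}$. Hence, for $|y|\le\frac34\delta_0\rho^{-l-1}$,
$$\big\langle e^{\pm2^{-l/2}(E-\langle E\rangle)}\big\rangle\le C.$$

The derivative $\partial_y^k\langle M^2\rangle$ is the joint cumulant of $M^2$ and $k$ copies of $E$. By Hölder's inequality and $\langle M^4\rangle\le3\langle M^2\rangle^2$, its modulus is at most $C2^{kl/2}\langle M^2\rangle$ for $k\le3$. The same holds at level $l+1$. Consequently,
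$$|\partial_y^3a_l|\le C2^{3l/2}\rho^{-l}.$$

**Interpolation.** A centered difference with step $\delta=2^{-l/2}\eta^{l/3}$ gives
$$|\partial_ya_l|\le\delta^{-1}\sup|a_l|+\delta^2\sup|\partial_y^3a_l|\le C2^{l/2}\rho^{-l}\eta^{2l/3}=C\eta^{l/6}.$$
This proves (16).

**The constant $A$.** Take $v_i=(\rho-1)\rho^{-i}$, which amounts to varying $\beta$. By (15),
$$U_l''(0)=1-\beta\theta_0+\sum_{i<l}a_i.$$
Let $l\to\infty$ with $\beta-\beta_c=o(\rho^{-l})$. By (16) and dominated convergence, $-\partial_\beta U_l''(0)$ tends to
$$A:=\theta_0-\sum_{i\ge0}\partial_\beta a_i(\beta_c).$$
At $\beta_c$, Lemma 3 gives $U_l''(0)\to0$, so
$$U_l''(0)=-\sum_{i\ge l}a_i=O((\rho/2)^l).$$
Integrating in $\beta$ yields the expansion in Lemma 5.

**Positivity.** Fix a large level $k$. Take $v_k=1$ and $v_i=0$ otherwise. For $i<k-1$, the term $a_i$ does not depend on $c_k$. So (15) and (16) give, at $\beta_c$ and for all $l\ge k$,
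$$-\partial r_l/\partial c_k\ge1-C\eta^{k/6}\ge\tfrac12.$$
By Lemma 2(b), every $-\partial r_l/\partial c_i$ is nonnegative. Therefore
$$A=\lim_{l\to\infty}\sum_{i\le l}\rho^{-i}\Big(-\frac{\partial r_l}{\partial c_i}\Big)\ge\tfrac12\rho^{-k}>0. \qquad ∎$$
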